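# Online Classification with *m* Gaussian Kernels: The Exact Exponent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An online multiple kernel classifier pays for every kernel in its pool, but existing guarantees do not say what an additional kernel buys. We answer this question for Gaussian kernels. Consider streams in $\mathbb R^d$ that are separable with a fixed margin $\gamma$ by a convex combination of Gaussian kernels whose widths lie in a given compact set. Consider learners that predict with the sign of a kernel expansion over past instances, using at most $m$ widths at a time. For fixed misclassification costs and every $\gamma\in(0,1)$ outside a countable set, we prove that the optimal worst-case cost is $\Theta(d^{\lfloor n/m\rfloor})$ as $d\to\infty$. Here $n$ is the largest number of sign changes of amplitude $\gamma$ in a one-dimensional family of exponential mixtures. The smallest sufficient budget of support vectors has the same order. The lower bound allows arbitrary coefficients and adaptively chosen widths, while a perceptron attains the upper bound with any $m$ distinct widths. In particular, at small fixed margins, replacing $M$ Gaussian kernels by $m$ costs $\Theta(d^{\lceil M/m\rceil-1})$.

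**Keywords:** Cost-Sensitive Learning; Online Learning; Multiple Kernel Learning; Mistake Bounds

## 1. Introduction

A common way to detect nonlinear anomalies in a data stream is to run several kernels together. Sahoo, Zhao and Hoi (2016) developed this approach for imbalanced streams under the name CSOMKC. They pose the task as learning a convex combination of kernels, and report that combinations outperform a single kernel. Their bounds on *sum* and *cost*, however, are relative to the best single kernel in the pool. This leaves three questions about the design of a pool: (i) how much is lost by using few kernels; (ii) whether it matters which kernels are used; and (iii) whether a larger budget of support vectors can replace missing kernels.

For Gaussian kernels one might expect the loss to be small, since each of them is universal. We show that the loss is a power of the dimension, and we determine that power.

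Fix a compact reference set $S$ of widths and a margin $\gamma$. Let $n$ be the largest number of sign changes of amplitude $\gamma$ made by a function $u\mapsto\int_S e^{-su}\,d\nu(s)$, where $\nu$ has total variation at most one. We study learners whose predictors are kernel expansions over past instances with at most $m$ widths. For fixed costs and all but countably many $\gamma$, their optimal cost on streams separable with margin $\gamma$ is

$$\Theta\big(d^{\lfloor n/m\rfloor}\big).$$

This answers the three questions:

(i) The number of kernels divides the exponent. At a small fixed margin, streams that $M$ kernels learn at bounded cost can force cost of order $d^{M-1}$ on a single Gaussian kernel, however its width is tuned.

(ii) The exponent does not depend on which $m$ distinct widths are used.

(iii) A budget of order $d^{\lfloor n/m\rfloor}$ is necessary and sufficient for a finite mistake bound.

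We also show that a vote on the signs of $m$ single-kernel predictors has exponent at least $\lceil n/m\rceil$. When $n\ge1$, voting therefore never removes the dependence on dimension, whereas adding real-valued scores does once $m>n$.

The hidden constants depend on the margin, the widths and the costs, and they may be very large. For dyadic pools we give an explicit separation: $O(M^2)$ mistakes with $M$ kernels against $2^{(M-1)^2}$ with one, in dimension $32^{M-1}$.

## 2. Related Work

The first related area is online and cost-sensitive multiple kernel learning. Wang et al. (2014) analyzed online learning for *sum* and *cost*. Jin et al. (2010) and Hoi et al. (2013) combined kernel classifiers by weighted voting, while Sahoo et al. (2016) combined their real-valued scores. Learning a convex combination goes back to Lanckriet et al. (2004), and Argyriou et al. (2005) extended it to continuous families. Orabona et al. (2012) gave online methods that compete with combinations. Srebro and Ben-David (2006) and Cortes et al. (2010) bounded the estimation error caused by enlarging a pool. These analyses use comparators built from the learner's own kernels. Gaussian spaces of different widths are nested, but the inclusion constants are exponential in $d$ (Steinwart et al., 2006; Belkin, 2018).

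The second area is lower bounds for kernel methods. Warmuth and Vishwanathan (2005) studied the limitations of predicting from the span of past instances. Ghorbani et al. (2021) and Donhauser et al. (2021) established polynomial barriers for rotationally invariant kernels on particular high-dimensional distributions. Those barriers affect broad classes of kernels alike and do not separate pools of different sizes. The closest technique is that of Khardon, Roth and Servedio (2005) and Khardon and Servedio (2005), who defeat methods based on a single Boolean kernel by using sets with small pairwise intersections. Our lower bound combines their idea with the symmetrization of Minsky and Papert (1969) and the classical zero count for exponential polynomials. To our knowledge, neither the resulting dependence on $m$ nor the matching upper bound was previously known.

## 3. Cost-Sensitive Online Classification with *m* Gaussian Kernels

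### 3.1. Problem Setting

A stream consists of examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$. Let $T_p$ and $T_n$ count the positive and negative examples, and let $M_p$ and $M_n$ count the mistakes on them. For $\alpha,c\in(0,1)$, the performance measures are

$$sum=1-\alpha\frac{M_p}{T_p}-(1-\alpha)\frac{M_n}{T_n},\qquad cost=cM_p+(1-c)M_n .$$

For $s>0$, let $\kappa_s(x,x')=e^{-s\|x-x'\|^2}$. We call $s$ the width; in the usual notation $s=1/(2\sigma^2)$. For a probability measure $\theta$ on $(0,\infty)$, put $\kappa_\theta=\int\kappa_s\,d\theta(s)$. Up to scaling and an additive constant, these are all the continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938).

Denote the corresponding reproducing kernel Hilbert spaces by $\mathcal H_s$ and $\mathcal H_\theta$. We use the following standard consequence of the Cauchy–Schwarz inequality:

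$$\Big\|\int f_s\,d\theta(s)\Big\|_\theta^2\le\int\|f_s\|_s^2\,d\theta(s).\tag{1}$$

Fix a nonempty compact set $S\subseteq[a,b]\subset(0,\infty)$. Let $\mathcal F$ be the union of the unit balls of $\mathcal H_\theta$ over all $\theta$ supported on $S$. A set of examples is **$\gamma$-separable** if some $f\in\mathcal F$ satisfies $yf(x)\ge\gamma$ on all of them.

An **$m$-kernel predictor** is a function

$$g(x)=\sum_{j=1}^m\sum_{\tau}\beta_{j\tau}\,\kappa_{s_j}(x_\tau,x).$$

Its support vectors are the distinct points $x_\tau$ that have a nonzero coefficient.

Before seeing $x_t$, an **$m$-kernel learner** chooses such a predictor $g_t$ with support vectors among $x_1,\dots,x_{t-1}$. It predicts $\operatorname{sign}g_t(x_t)$, where $\operatorname{sign}0=-1$. The coefficients and widths are unrestricted: they may be random and may change in every round, and the widths need not lie in $S$. The learner has **budget** $B$ if every $g_t$ has at most $B$ support vectors. Both variants of CSOMKC, when run on $m$ Gaussian kernels, are $m$-kernel learners.

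### 3.2. Sign Changes of Exponential Mixtures

Let $\mathcal L$ be the set of functions $\varphi(u)=\int_Se^{-su}\,d\nu(s)$ on $[0,\infty)$, where $\nu$ is a signed measure of total variation at most one. Define

$$\gamma_n=\sup\Big\{\min_{0\le i\le n}(-1)^i\varphi(u_i)\;:\;\varphi\in\mathcal L,\ \ 0\le u_0<\dots<u_n\Big\}.$$

Then $1=\gamma_0\ge\gamma_1\ge\dots\ge0$. Each $\varphi\in\mathcal L$ has variation at most one and vanishes at infinity, so $\gamma_n\le1/(2n+1)$. Hence every $\gamma\in(0,1)$ outside the countable set $\{\gamma_i\}$ determines an integer $n=n(\gamma)$ through

$$\gamma_{n+1}<\gamma<\gamma_n.\tag{2}$$

For the rest of Section 3 we fix such a $\gamma$ and an integer $m\ge1$, and we put $k=\lfloor n/m\rfloor$.

We need one classical fact. Let $s_1,\dots,s_m$ be distinct real numbers. Let $V$ be spanned by the functions $u^le^{-s_ju}$ with $0\le l<k_j$, and suppose $N=\sum_jk_j\ge1$. Then $V$ has dimension $N$, and a nonzero element of $V$ has at most $N-1$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75).

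**Lemma 1.** *(a) Given $N-1$ distinct points, some $v\in V$ changes sign at each of them and has no other zero.*

*(b) The values of a function $v\in V$ at $N+1$ increasing points cannot alternate between positive and nonpositive.*

**Proof.** For (a), the $N-1$ vanishing conditions have a nonzero solution. By the zero count, these zeros are simple and there are no others. For (b), note that $V$ contains a positive exponential. Subtracting a small multiple of it would make the alternation strict and produce $N$ zeros. ∎

### 3.3. The Algorithm

A standard cost-sensitive perceptron suffices for the upper bound, provided that all kernels are updated on the mistakes of the combined score. The algorithm takes a probability measure $\mu$ on $(0,\infty)$. When $\mu$ is uniform on $m$ distinct widths, it is an $m$-kernel learner.

> **Algorithm 1: Cost-sensitive perceptron with shared updates**
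>
> **Inputs:** mixing measure $\mu$; cost parameter $\rho>0$.
>
> **Initialization:** $g_1=0$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $x_t$, predict $\hat y_t=\operatorname{sign}g_t(x_t)$, and receive $y_t$.
> 2. Set $\rho_t=\rho$ if $y_t=+1$, and $\rho_t=1$ otherwise.
> 3. If $\hat y_t\ne y_t$, set $g_{t+1}=g_t+\rho_ty_t\kappa_\mu(x_t,\cdot)$. Otherwise set $g_{t+1}=g_t$.

Put $W=\rho M_p+M_n$ and $L(h)=\sum_t\rho_t\max(0,1-y_th(x_t))$. The argument of Novikoff (1962) gives, for every $h\in\mathcal H_\mu$,

$$W\le 2L(h)+\max(\rho,1)\,\|h\|_\mu^2.\tag{3}$$

Indeed, $y_tg_t(x_t)\le0$ on every mistake, so $\|g_{T+1}\|_\mu^2\le\max(\rho,1)W$. Therefore

$$W-L(h)\le\langle g_{T+1},h\rangle_\mu\le \tfrac12W+\tfrac12\max(\rho,1)\|h\|_\mu^2 .$$

### 3.4. Theoretical Analysis

#### 3.4.1. Upper bound

The main task is to find a comparator of small norm in $\mathcal H_\mu$, although $\mu$ may be unrelated to $S$. We reproduce only the signs of the reference classifier. We first reduce it to a function of boundedly many coordinates and one radius, and then match its sign changes along that radius.

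In this subsection, $C$ denotes constants that depend only on $S,\gamma,m$ and $\mu$.

**Lemma 2.** *Suppose the support of $\mu$ contains at least $m$ points of $(0,\infty)$. For every $d$ and every finite $\gamma$-separable set of examples in $\mathbb R^d$, there is $h\in\mathcal H_\mu$ such that*

$$yh(x)\ge1\ \text{ on every example},\qquad \sup_x|h(x)|\le C,\qquad \|h\|_\mu^2\le Cd^{k}.$$

**Proof.** We may assume that the set is nonempty. Let it be separated by $f\in\mathcal H_\theta$, where $\|f\|_\theta\le1$ and $\theta$ is supported on $S$. Choose $0<\delta\le\gamma/4$ with $\gamma-2\delta>\gamma_{n+1}$.

*Step 1: a separator with few centers.* We use a margin perceptron, in the spirit of Gentile (2001). Start with $f_0=0$. While some example satisfies $yf_i(x)\le(\gamma-\delta)\|f_i\|_\theta$, put $f_{i+1}=f_i+y\kappa_\theta(x,\cdot)$. Then

$$\|f_i\|_\theta\ge\langle f_i,f\rangle_\theta\ge i\gamma,\qquad \|f_{i+1}\|_\theta^2\le\|f_i\|_\theta^2+2(\gamma-\delta)\|f_i\|_\theta+1 .$$

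For $i\ge1$ these imply $\|f_{i+1}\|_\theta\le\|f_i\|_\theta+\gamma-\delta+1/(2i\gamma)$. Summing gives $i\delta\le1+(1+\ln i)/(2\gamma)$. So the process stops after at most $r=r(\gamma,\delta)$ steps.

Normalizing the last iterate gives a function $f^*=\sum_{i\le r}\beta_i\kappa_\theta(z_i,\cdot)$. It satisfies $\|f^*\|_\theta=1$ and $\sum_i|\beta_i|\le1/\gamma$, and $yf^*(x)>\gamma-\delta$ on every example.

*Step 2: reduction to one radius.* Embed $\mathbb R^d$ isometrically in $\mathbb R^r\times\mathbb R^d$ so that the centers $z_i$ lie in the first factor. Write $x=(z,w)$. Then $f^*(x)=F_z(\|w\|^2)$, where

$$F_z(u)=\int_S\psi_s(z)e^{-su}\,d\theta(s),\qquad \psi_s=\sum_i\beta_i\kappa_s(z_i,\cdot).$$

We have $|\psi_s(z)|\le\|\psi_s\|_s$ and $\int\|\psi_s\|_s^2\,d\theta=\|f^*\|_\theta^2=1$. Hence $F_z\in\mathcal L$ for every $z\in\mathbb R^r$.

Moreover, $\|\kappa_s(z,\cdot)-\kappa_s(z',\cdot)\|_s^2\le2s\|z-z'\|^2$. Together with the bound on $\sum_i|\beta_i|$, this gives

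$$\|F_z-F_{z'}\|_\infty\le\sqrt{2b}\,\|z-z'\|,\qquad \|F_z\|_\infty\le\gamma^{-1}\max_ie^{-a\|z-z_i\|^2}.\tag{4}$$

*Step 3: finitely many sign patterns.* Functions in $\mathcal L$ are $b$-Lipschitz and bounded in absolute value by $e^{-au}$. So $\mathcal L$ has a finite $\delta/2$-net $\{\varphi_i\}\subseteq\mathcal L$ in the supremum norm. Let $\mathcal I$ be the set of indices with $\|\varphi_i\|_\infty\ge\gamma-2\delta$. Fix distinct support points $s_1,\dots,s_m>0$ of $\mu$.

For $i\in\mathcal I$, the sets $U_i^\pm=\{u:\pm\varphi_i(u)\ge\gamma-2\delta\}$ are compact and disjoint. Since $\gamma-2\delta>\gamma_{n+1}$, their union splits into at most $n+1$ consecutive runs of alternating sign. Choose one point in each gap between consecutive runs.

Because $n+1\le m(k+1)$, we can apply Lemma 1(a) to these points with all $k_j\le k+1$. After scaling, we obtain a function $\sum_jP_{ij}(u)e^{-s_ju}$ with $\deg P_{ij}\le k$ that is at least $2$ on $U_i^+$ and at most $-2$ on $U_i^-$.

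Now replace each $e^{-s_ju}$ by the $\mu$-average of $e^{-su}$ over a compact neighborhood of $s_j$ in $(0,\infty)$. If the neighborhoods are small enough, each of our finitely many functions changes by at most $1$ on $[0,\infty)$. This produces bounded functions

$$v_i(u)=\int P_i(s,u)e^{-su}\,d\mu(s),\qquad \pm v_i\ge1\ \text{ on }U_i^\pm .$$

Here $P_i(s,\cdot)$ is a polynomial of degree at most $k$. Its coefficients are bounded in $s$ and vanish outside a compact subset of $(0,\infty)$. Nothing in this step depends on $d$ or on the examples.

*Step 4: gluing.* For every element of the net, put

$$\chi_i(z)=\max\big(0,\ \delta-\|F_z-\varphi_i\|_\infty\big).$$

Consider an example $((z,w),y)$, and let $u=\|w\|^2$. If $\chi_i(z)>0$, then $y\varphi_i(u)>\gamma-2\delta$, so $i\in\mathcal I$ and $yv_i(u)\ge1$. At least one index has $\chi_i(z)\ge\delta/2$. Thus

$$y\sum_{i\in\mathcal I}\chi_i(z)v_i(\|w\|^2)\ge\delta/2.\tag{5}$$

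By (4), each $\chi_i$ is $\sqrt{2b}$-Lipschitz. If $i\in\mathcal I$ and $\chi_i(z)>0$, then $\|F_z\|_\infty>\gamma-3\delta\ge\gamma/4$. By (4) again, such a $\chi_i$ is supported in $r$ balls of radius $\sqrt{\ln(4/\gamma^2)/a}$. Hence $\|\chi_i\|_{L^2(\mathbb R^r)}\le C$ for $i\in\mathcal I$.

Choose a real Schwartz function $\zeta$ on $\mathbb R^r$ with integral one and compactly supported Fourier transform. Rescale it so that

$$\sqrt{2b}\,\Big(\int\|z\|\,|\zeta(z)|\,dz\Big)\sum_{i\in\mathcal I}\|v_i\|_\infty\le\delta/4 .$$

Put $\tilde\chi_i=\chi_i*\zeta$ and define

$$h(z,w)=\frac4\delta\sum_{i\in\mathcal I}\tilde\chi_i(z)\,v_i(\|w\|^2).$$

The convolution changes the sum in (5) by at most $\delta/4$. So $yh(x)\ge1$ on every example. Also $|h|\le C$ everywhere, since every $\tilde\chi_i$ and $v_i$ is bounded.

*Step 5: the norm.* We have $h=\int h_s\,d\mu(s)$, where $h_s=0$ outside a compact set of widths. On that set, $h_s$ is a combination of boundedly many functions

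$$\tilde\chi_i(z)\cdot\|w\|^{2l}e^{-s\|w\|^2},\qquad l\le k,$$

with bounded coefficients. The Gaussian kernel factors over $\mathbb R^r\times\mathbb R^d$, so the norm of such a function is the product of the norms of its two factors.

The squared norm of the first factor is

$$c_{r,s}\int|\hat\chi_i(\omega)\hat\zeta(\omega)|^2e^{\|\omega\|^2/(4s)}\,d\omega,$$

where $c_{r,s}$ is continuous in $s$ (Wendland, 2005, Theorem 10.12). This is at most $C$, by Plancherel's theorem and the compact support of $\hat\zeta$.

For the second factor, the functions $\sqrt{(2s)^{|I|}/I!}\;w^Ie^{-s\|w\|^2}$, indexed by multi-indices $I$, are orthonormal in $\mathcal H_s$ (Steinwart et al., 2006). The expansion $\|w\|^{2l}=\sum_{|I|=l}(l!/I!)\,w^{2I}$ has at most $d^l$ terms. So the squared norm of this factor is at most $d^l(l!)^2(2l)!/(2s)^{2l}$.

Therefore $\|h_s\|_s^2\le Cd^k$, and (1) gives $\|h\|_\mu^2\le Cd^k$. Restricting $h$ to the embedded copy of $\mathbb R^d$ does not increase its norm. ∎

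The lemma yields guarantees for both measures, including on streams that are not separable.

**Theorem 1.** *Let $\mu$ be as in Lemma 2. Take any stream and any $f\in\mathcal F$. Let $E_p$ and $E_n$ count the positive and negative examples with $y_tf(x_t)<\gamma$.*

*If $T_p,T_n\ge1$ and Algorithm 1 is given $\rho=\frac{\alpha T_n}{(1-\alpha)T_p}$, then*

$$sum\ge1-C\Big(\alpha\frac{E_p}{T_p}+(1-\alpha)\frac{E_n}{T_n}+\frac{d^k}{\min(T_p,T_n)}\Big).$$

*If it is given $\rho=\frac c{1-c}$, then*

$$cost\le C\big(cE_p+(1-c)E_n+d^k\big).$$

**Proof.** Apply Lemma 2 to the examples with $y_tf(x_t)\ge\gamma$. The resulting $h$ has zero hinge loss on these examples and bounded hinge loss on the others. So (3) gives

$$W\le C\big(\rho E_p+E_n+\max(\rho,1)d^k\big).$$

For the first choice of $\rho$ we have $1-sum=(1-\alpha)W/T_n$. For the second we have $cost=(1-c)W$. ∎

#### 3.4.2. Lower bound

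Assume $n\ge1$. By (2) and continuity, some $\varphi\in\mathcal L$ alternates in sign with amplitude at least $\gamma$ at $n+1$ rational points. Write these points as $\eta q_0<\dots<\eta q_n$, where $\eta>0$ and the $q_i$ are nonnegative integers. Put $K=q_n$, so that $K\ge n$.

For $d\ge K$ and $A\subseteq\{1,\dots,d\}$, let $x_A=\sqrt\eta\,\mathbf 1_A$. Define the labeled set

$$X=\big\{x_A:\ |A|\in\{q_0,\dots,q_n\}\big\},\qquad y(x)=\operatorname{sign}\varphi(\|x\|^2).$$

We call the points with $|A|=q_i$ *level $i$*. Consecutive levels have opposite labels.

If $\nu$ represents $\varphi$, then $\varphi(\|x\|^2)=\int\kappa_s(0,x)\,d\nu(s)$. By (1) with $\theta=|\nu|/\|\nu\|$, this function belongs to $\mathcal F$. So $X$ is $\gamma$-separable.

**Lemma 3.** *Suppose $k\ge1$, and put*

$$B_0=\binom dk\Big/\binom Kk^2\ \ge\ (d/K^2)^k .$$

*Let $g$ be an $m$-kernel predictor with $B$ support vectors, all in $X$. Let $\varepsilon_i$ be the fraction of level $i$ that $g$ misclassifies. Then*

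$$\sum_{i=0}^n\varepsilon_i\ge2^{-K}(1-B/B_0).$$

**Proof.** Write the support vectors as $x_{A_\tau}$, and draw a uniformly random $K$-subset $D$ of $\{1,\dots,d\}$. A fixed $k$-set lies in $D$ with probability $\binom Kk/\binom dk$, and each $A_\tau$ has at most $\binom Kk$ subsets of size $k$. So with probability at least $1-B/B_0$,

$$|A_\tau\cap D|<k\quad\text{for every }\tau.\tag{6}$$

Fix a set $D$ that satisfies (6). For $A\subseteq D$,

$$\kappa_s(x_{A_\tau},x_A)=e^{-s\eta|A|}\cdot e^{-s\eta|A_\tau|}\,e^{2s\eta|A\cap A_\tau|}.$$

The last factor depends on fewer than $k$ of the indicator variables of $A$. It is therefore a multilinear polynomial of degree less than $k$ in these variables.

The average of a multilinear monomial of degree $l$ over the $q$-subsets of $D$ is

$$\frac{q(q-1)\cdots(q-l+1)}{K(K-1)\cdots(K-l+1)},$$

which is a polynomial of degree $l$ in $q$. Hence the average of $g(x_A)$ over the $q$-subsets of $D$ equals $v(\eta q)$, where

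$$v(u)=\sum_{j=1}^mP_j(u)e^{-s_ju},\qquad\deg P_j<k.\tag{7}$$

This function lies in a space $V$ with $N\le mk\le n$.

Suppose $g$ correctly classified every point of $X$ supported in $D$. Then the $n+1$ values $v(\eta q_i)$ would alternate between positive and nonpositive, contradicting Lemma 1(b). So every $D$ satisfying (6) supports a misclassified point.

The expected number of misclassified points supported in $D$ is $\sum_i\binom K{q_i}\varepsilon_i$. We have shown that it is at least $1-B/B_0$, and it is at most $2^K\sum_i\varepsilon_i$. ∎

**Theorem 2.** *Suppose $k\ge1$ and $d\ge K$. The following hold for every $m$-kernel learner on streams from $X$.*

*(i) An adversary who sees $g_t$ can force a mistake whenever $g_t$ has fewer than $B_0$ support vectors. In particular, it can force a mistake in each of the first $\lceil B_0\rceil$ rounds.*

*(ii) Draw examples independently by choosing level $i$ with probability $p_i>0$ and then a uniform point of that level. Whenever $g_t$ has at most $B_0/2$ support vectors, its conditional probability of a mistake is at least $2^{-K-1}\min_ip_i$.*

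**Proof.** For (i), Lemma 3 provides a misclassified point, and $g_t$ has at most $t-1$ support vectors. For (ii), $x_t$ is independent of $g_t$, so the conditional probability of a mistake is $\sum_ip_i\varepsilon_i$. Apply Lemma 3. ∎

Part (ii) allows any fixed class ratio. It also applies to every batch method that outputs an $m$-kernel predictor supported on its training sample.

#### 3.4.3. The exact exponent

The two bounds together give the main result.

**Theorem 3.** *Fix $S$, a margin $\gamma$ satisfying (2), an integer $m\ge1$, and $c\in(0,1)$. As $d\to\infty$,*

$$\inf_{m\text{-kernel learners}}\ \ \sup_{\gamma\text{-separable streams in }\mathbb R^d}\ \mathbb E[cost]=\Theta\big(d^{\lfloor n/m\rfloor}\big),$$

*where the streams have arbitrary finite length. The smallest budget under which some $m$-kernel learner has finite worst-case expected cost is also $\Theta(d^{\lfloor n/m\rfloor})$. Algorithm 1 attains both orders with any fixed $m$ distinct widths.*

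**Proof.** Theorem 1 with $E_p=E_n=0$ bounds the cost of Algorithm 1 by $Cd^k$. Each mistake costs at least $\min(c,1-c)$, and only mistakes create support vectors. This proves both upper bounds.

For $k\ge1$, use the random stream of Theorem 2(ii) with $p_i=1/(n+1)$. Its first $\lfloor B_0/2\rfloor$ rounds have expected cost $\Omega(d^k)$, so some fixed stream has at least this expected cost. Under a budget of at most $B_0/2$, the expected cost grows linearly with $T$.

For $k=0$, repeat a single positive example. Every learner errs in the first round, and a learner with budget zero errs in every round. ∎

We next consider voting. An **$m$-vote** is a classifier $\Gamma(\operatorname{sign}g^1,\dots,\operatorname{sign}g^m)$, where each $g^j$ is a 1-kernel predictor and $\Gamma$ is any Boolean function. The weighted majorities of Hoi et al. (2013), applied to Gaussian kernels, are examples.

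**Theorem 4.** *Suppose $n\ge1$. Every $m$-vote that has its support vectors in $X$ and classifies $X$ correctly has $\Omega(d^{\lceil n/m\rceil})$ support vectors. Hence a learner that predicts with $m$-votes over past instances can be forced to make $\Omega(d^{\lceil n/m\rceil})$ mistakes by an adversary who sees its current classifier.*

**Proof.** Put $\ell=\lceil n/m\rceil$. By Ramsey's theorem (1930), there is $K'=K'(K,m)$ with the following property. Whenever the subsets of size at most $K$ of a $K'$-set are colored with $2^m$ colors, there is a $K$-subset within which the color depends only on cardinality.

Suppose the vote has fewer than $\binom d\ell\big/\big(\binom K\ell\binom{K'}\ell\big)$ support vectors, where $d\ge K'$. The union bound of Lemma 3 gives a $K'$-set that meets every $A_\tau$ in fewer than $\ell$ elements. Color its subsets $A$ by the vector $(\operatorname{sign}g^j(x_A))_{j\le m}$, and let $D$ be the $K$-set given by Ramsey's theorem.

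Within $D$, the sign of $g^j$ is constant on each level, so it equals the sign of the level average. That average has the form (7), with one width and degree less than $\ell$. By Lemma 1(b), its sign changes at most $\ell-1$ times across the levels.

The vector of signs therefore changes at most $m(\ell-1)<n$ times. So two consecutive levels within $D$ receive the same prediction, and one of them is misclassified. The mistake bound follows as in Theorem 2(i). ∎

**Dot-product kernels.** The lower bounds still hold if one of the $m$ widths is replaced by a bias together with any number of kernels of the form $\Phi(x_\tau^\top x)$. This includes polynomial and sigmoid kernels. Under (6), the value $\Phi(\eta|A\cap A_\tau|)$ depends on fewer than $k$ indicators. All such terms together therefore contribute a single summand to (7), with $s_j=0$.

**Time Complexity.** With $m$ widths and $B$ stored instances, a round of Algorithm 1 takes $O((d+m)B)$ operations, because the distances are shared between kernels. On $\gamma$-separable streams with fixed costs, $B=O(d^{\lfloor n/m\rfloor})$.

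## 4. Evaluation on Standard Pools

We now compute $n$ for commonly used families of kernels. The evaluation is analytic; we report no experiments.

### 4.1. Finite Pools

Suppose $|S|=M$. Lemma 1(a) gives $\gamma_{M-1}>0$, and the zero count gives $\gamma_M=0$. So $n=M-1$ for every $0<\gamma<\gamma_{M-1}$. Since $\lfloor(M-1)/m\rfloor=\lceil M/m\rceil-1$, Theorem 3 gives the following.

**Corollary 1.** *Fix $M$ distinct Gaussian kernels, a margin $0<\gamma<\gamma_{M-1}$, and $c\in(0,1)$. On streams that are $\gamma$-separable by a convex combination of these kernels, the optimal worst-case cost of an $m$-kernel learner is $\Theta(d^{\lceil M/m\rceil-1})$.*

### 4.2. Dyadic Pools

Doubling $\sigma$ changes $s$ by a factor of four. After rescaling the data, a dyadic pool is therefore $S=\{1,4,\dots,4^{M-1}\}$.

**Corollary 2.** *For the dyadic pool with $M\ge2$, we have $\gamma_{M-1}>1/(17(2M-1))$. Moreover, in dimension $d=32^{M-1}$ there is a labeled set with the following two properties.*

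*(i) Algorithm 1, with $\rho=1$ and $\mu$ uniform on $S$, makes at most $1156M^2$ mistakes on every stream from the set.*

*(ii) Every deterministic 1-kernel learner makes at least $2^{(M-1)^2}$ mistakes on some stream from the set.*

**Proof.** Put $\Delta_j(u)=e^{-4^ju}-e^{-4^{j+1}u}$ for $0\le j<M-1$, and $\Delta_{M-1}(u)=e^{-4^{M-1}u}$. Let

$$\psi(u)=\sum_{j=0}^{M-1}(-1)^j\Delta_j(u)=e^{-u}+2\sum_{j=1}^{M-1}(-1)^je^{-4^ju}.$$

Fix $0\le i<M$ and take $u=4^{-i}/2$. The function $e^{-t}-e^{-4t}$ increases on $[0,1/8]$. On $[2,\infty)$ it decreases and exceeds $e^{-4t}$. So both sequences $\Delta_{i-1}(u),\Delta_{i-2}(u),\dots$ and $\Delta_{i+1}(u),\Delta_{i+2}(u),\dots$ are nonnegative and decreasing. Treating absent terms as zero, we obtain

$$(-1)^i\psi(u)\ge\Delta_i(u)-\Delta_{i-1}(u)-\Delta_{i+1}(u)\ge2e^{-1/2}-2e^{-2}-e^{-1/8}>\tfrac1{17}.$$

Since $\varphi=\psi/(2M-1)$ lies in $\mathcal L$, the bound on $\gamma_{M-1}$ follows.

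Build $X$ from this $\varphi$, with $\eta=4^{1-M}/2$ and level sizes $1,4,\dots,4^{M-1}=K$. The comparator $h(x)=17\psi(\|x\|^2)$ has zero hinge loss on $X$, and (1) gives $\|h\|_\mu^2\le(34M)^2$. Now (3) proves (i).

For (ii), take $m=1$, so that $k=M-1$. Then $B_0\ge(d/K^2)^{M-1}=2^{(M-1)^2}$, and Theorem 2(i) applies. ∎

### 4.3. An Interval of Widths

Let $S=[a,b]$ with $a<b$. Put

$$\lambda=\pi\,\mathsf K(a/b)\Big/\mathsf K\big(\sqrt{1-a^2/b^2}\big),$$

where $\mathsf K$ is the complete elliptic integral of the first kind. As $b/a\to\infty$, we have $\lambda\sim\pi^2/(2\ln(4b/a))$.

We use two classical results. The first follows from the solution of Zolotarev's problem (Akhiezer, 1990; Beckermann and Townsend, 2017, Section 3):

$$e^{-\lambda n}\le\min_{t_1,\dots,t_n\in S}\ \max_{s\in S}\ \prod_{j=1}^n\Big|\frac{s-t_j}{s+t_j}\Big|\le2e^{-\lambda n}.\tag{8}$$

The second is Hardy's inequality (Duren, 1970, Chapter 11). If the Laplace transform $G$ of a function $\omega$ lies in the Hardy space $H^1$ of the right half-plane, then

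$$\int_0^\infty\frac{|\omega(u)|}{u}\,du\le\frac12\int_{\mathbb R}|G(\mathrm iy)|\,dy.$$

**Proposition 1.** *For $S=[a,b]$ and every $n\ge1$,*

$$\frac{e^{-\lambda n}}{4(n+1)^3}\le\gamma_n\le2e^{-\lambda n}.$$

*Consequently $n(\gamma)\sim\lambda^{-1}\ln(1/\gamma)$ as $\gamma\to0$.*

**Proof.** *Upper bound.* Take $u_0<\dots<u_n$, and let $t_1,\dots,t_n$ attain the minimum in (8). Let $V$ be the $n$-dimensional space with exponents $t_j$, counted with multiplicity. By Lemma 1(b) and Gordan's theorem of the alternative, there is a probability vector $p$ with $\sum_i(-1)^ip_iv(u_i)=0$ for all $v\in V$.

The function $G(\xi)=\sum_i(-1)^ip_ie^{-\xi u_i}$ is bounded by one in the right half-plane. It vanishes at the $t_j$ with their multiplicities. Schwarz's lemma gives $|G(s)|\le\prod_j|(s-t_j)/(s+t_j)|$. For $\varphi\in\mathcal L$ represented by $\nu$, it follows that

$$\min_i(-1)^i\varphi(u_i)\le\int_SG\,d\nu\le2e^{-\lambda n}.$$

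*Lower bound.* Choose $t_0,\dots,t_n\in S$ to maximize $\prod_{i<j}|(t_i-t_j)/(t_i+t_j)|$, and put

$$R_j(\xi)=\prod_{i\ne j}\frac{\xi-t_i}{\xi+t_i}.$$

By maximality and (8), $|R_j(t_j)|=\max_S|R_j|\ge e^{-\lambda n}$.

Next choose $0\le u_0<\dots<u_n$ to maximize $|\det(e^{-t_ju_i})|$. The maximum is positive, and it is attained because the determinant tends to zero when any $u_i\to\infty$. By Cramer's rule, the Lagrange basis for these points is bounded by one on $[0,\infty)$. So the interpolant $\psi(u)=\sum_j\nu_je^{-t_ju}$ with $\psi(u_i)=(-1)^i$ satisfies $\|\psi\|_\infty\le n+1$.

By partial fractions, $R_j(\xi)=1+\int_0^\infty\omega_j(u)e^{-\xi u}\,du$ for some function $\omega_j$. The Laplace transform of $u\,\omega_j(u)$ is $-R_j'\in H^1$, and

$$|R_j'(\mathrm iy)|\le\sum_{i\ne j}\frac{2t_i}{y^2+t_i^2}.$$

Hardy's inequality therefore gives $\|\omega_j\|_1\le\pi n$.

Since $R_j(t_i)=0$ for $i\ne j$, we have $\nu_jR_j(t_j)=\psi(0)+\int_0^\infty\psi\,\omega_j$. Hence

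$$\sum_j|\nu_j|\le(n+1)^2(1+\pi n)e^{\lambda n}\le4(n+1)^3e^{\lambda n}.$$

Dividing $\psi$ by $\sum_j|\nu_j|$ gives the required element of $\mathcal L$. ∎

### 4.4. Results and Discussion

The pool of Sahoo et al. (2016) contains five dyadic Gaussian kernels. By Corollary 2, it has $n=4$ for every $0<\gamma\le1/153$. Table 1 lists the resulting exponents.

**Table 1:** Exponent of $d$ on streams separable by five dyadic Gaussian kernels, at a fixed margin $\gamma\le1/153$.

| Kernels used, $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Sum of scores (exact) | 4 | 2 | 1 | 1 | 0 |
| Vote on signs (lower bound) | 4 | 2 | 2 | 1 | 1 |

**Selection versus combination.** Selecting one kernel from this pool costs order $d^4$ in the worst case, while the combination has cost independent of $d$. By the remark on dot-product kernels, selecting one of the pool's polynomial or sigmoid kernels does not avoid the lower bound. Our upper bound concerns Algorithm 1. We do not claim it for the separate per-kernel updates of CSOMKC.

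**Size of the pool.** Against an interval of widths, the optimal cost is bounded uniformly in $d$ exactly when $m>n(\gamma)$. By Proposition 1, this threshold is $(1+o(1))\lambda^{-1}\ln(1/\gamma)$. Thus no fixed finite Gaussian pool avoids the dependence on dimension at every margin.

**Other radial kernels.** Suppose $\mu$ has exactly $m$ support points. Then an expansion in the single kernel $\kappa_\mu$ is an $m$-kernel predictor, so Theorems 1 and 2 show that $\kappa_\mu$ has exponent $\lfloor n/m\rfloor$. If $\mu$ has infinite support, Theorem 1 applies with $m=n+1$ and gives exponent zero. This covers the Laplace kernel $e^{-\|x-x'\|}$ and the kernel $(1+\|x-x'\|^2)^{-1}$. The exponent of every kernel $\kappa_\mu$ therefore depends on $\mu$ only through the size of its support.

## 5. Conclusion

We determined how the number of Gaussian kernels affects online classification by kernel expansions over past instances. For fixed costs and a fixed margin outside a countable set, the optimal cost and the necessary budget both have order $d^{\lfloor n/m\rfloor}$. The exponent is given by a one-dimensional count of sign changes, and any $m$ distinct widths attain it. Voting on signs has exponent at least $\lceil n/m\rceil$. The optimal dependence of the constants on the margin remains open, as does the trade-off between the two kinds of mistakes when the cost ratio grows with $d$.
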